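# Generic Convergence and Robust Failure of ADMM for Nonconvex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard ADMM scheme for minimizing $f(x)+g(Ax)$, where $f$ is smooth and nonconvex, $g$ is polyhedral convex, and $A$ is surjective with a nontrivial kernel. The penalty need not convexify the $x$-subproblem, whose global minimizer may therefore jump. We ask whether these jumps can prevent convergence for all large penalties in a way that survives perturbations of $f$. We answer this for every $g$ whose domain has dimension at least three. If $g$ is an affine function on an affine subspace, then for a dense set of $f$ and all large penalties, ADMM converges from every initial point. For every other such $g$, including the $\ell_1$ norm and the indicator of a half-space, there is an open set of $f$ for which every large penalty has an open set of initial points whose iterates stay away from all stationary points. Both statements hold for either order of the updates. For arbitrary polyhedral $g$, we also prove global convergence when the multipliers of competing minimizers differ by more than three times the diameter of $\partial g$. The constant three is sharp.

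## 1 Introduction

The alternating direction method of multipliers (ADMM) is often applied to nonconvex models in which only some of the variables enter the nonsmooth term. We consider

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+g(Ax),\tag{1}$$

where $A:\mathbb R^n\to\mathbb R^m$ is linear and surjective, $m<n$, and $g$ is proper and polyhedral convex. We take $f$ in the class $\mathcal F$ of $C^3$ functions with bounded Hessian such that, for some $\alpha,\alpha'>0$,

$$\langle\nabla f(x),x\rangle\ge\alpha\|x\|^2-\alpha'\qquad\text{for all }x.\tag{2}$$

Condition (2) makes $f$ coercive and will keep the iterates bounded. Two typical models of the form (1) follow.

**Two-stage problems.** To minimize $\sum_j f_j(t,v_j)$, one gives each term a copy $u_j$ of the shared variable $t$. Then $A(u,v)=u$, and $g$ is the indicator of $\{u_1=\dots=u_N\}$.

**Sparse fitting with nonlinear parameters.** Here one minimizes $f(u,v)+\mu\|u\|_1$, where $u$ contains the amplitudes of a model and $v$ its remaining parameters.

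With a penalty parameter $\beta>0$, ADMM for (1) reads

$$\begin{aligned}
x^{k+1}&\in\arg\min_x\ f(x)+\langle\lambda^k,Ax\rangle+\tfrac\beta2\|Ax-y^k\|^2,\\
y^{k+1}&=\arg\min_y\ g(y)-\langle\lambda^k,y\rangle+\tfrac\beta2\|Ax^{k+1}-y\|^2,\\
\lambda^{k+1}&=\lambda^k+\beta(Ax^{k+1}-y^{k+1}).
\end{aligned}\tag{3}$$

The *reversed scheme* updates $y$ first, then $x$, then $\lambda$.

The penalty adds no curvature along $\ker A$, so $x^k$ may jump between distant minimizers however large $\beta$ is. The standard analyses exclude this by assumption. Li and Pong [1] require a strongly convex subproblem, adding a proximal term if necessary. Wang, Yin and Zeng [2, Assumption A3] require the minimizer of $f$ on $\{Ax=u\}$ to be unique and Lipschitz in $u$. Themelis and Patrinos [3] require the corresponding value function to have a Lipschitz gradient. Harwood [4] selects the local minimizer of the subproblem closest to a given solution. Recently, Atenas and Solodov [5] removed smoothness from the analysis of several splitting methods, using vanishing stepsizes and Clarke regularity. That regularity fails for the value function when two minimizers with different multipliers compete.

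Xie, Yang and Li [6] prove local convergence of (3), with an additional constraint $x\in\mathcal C$, under a second-order condition. They also impose a *local trajectory condition*: all $x^k$ must remain near the solution. They give two examples of failure. Their Example 2 cycles for every $\beta$, but it is highly degenerate and has a continuum of minimizers. Their Example 3 is nondegenerate, but its cycle is exhibited only for $\beta=2$. The gap between these examples suggests our question.

> Can (3) fail for all large $\beta$ on an open set of problems, or is the trajectory condition unnecessary for generic data?

The answer depends on $g$. First, if $g$ is an affine function on an affine subspace, we prove global convergence for almost every member of a finite-dimensional family of perturbations of any $f\in\mathcal F$. The proof uses a descent inequality over two iterations that remains valid across jumps. Second, for arbitrary $g$, we prove global convergence under a separation condition with the sharp constant $3$. Finally, for every other $g$ with $\dim\operatorname{dom}g\ge3$, we construct an open set of $f$ on which ADMM fails for all large $\beta$. For these $g$, no condition that holds for a dense set of $f$ can replace the hypotheses of [1–3].

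Nonconvergent Douglas–Rachford orbits are known for nonconvex feasibility problems [7, 8]. We know of no earlier failure for (1) that is stable under both smooth perturbation and increase of the penalty.

Section 2 collects preliminaries. Section 3 proves the convergence results. Section 4 constructs the robust failure and states the resulting dichotomy, Corollary 11. Section 5 gives examples.

## 2 Notation and Preliminaries

**Notation.** We write $\mathbb B(y,r)$ for a closed ball and $\Pi_V$ for the orthogonal projection onto $V$. The norm $\|\varphi\|_{C^r}$ is the largest of the supremum norms of $\varphi$ and its derivatives up to order $r$. Throughout, $\gamma:=1/\beta$ and $L$ is a Lipschitz constant of $\nabla f$.

**Definition 1.** The function $g$ is *flat* if its domain is an affine subspace on which it is affine. For fixed $A$ and $g$, a function $f\in\mathcal F$ is *solvable* if there is $\beta_0$ such that, for every $\beta\ge\beta_0$, every sequence generated by (3) converges. The initial point and the choice of minimizers are arbitrary.

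**Preliminaries.** The following operations preserve $\mathcal F$ and map ADMM sequences to ADMM sequences:

- an invertible affine change of $x$, together with a compatible rigid motion of $y$;
- moving an affine term from $g$ to $f$, which shifts $\lambda$;
- multiplying $f,g,\beta,\lambda$ by the same positive number.

We use them freely. In particular, we write $x=(u,v)$ with $Ax=u$, and set

$$h(u):=\min_v f(u,v).$$

A minimizer $v$ is called a *well over $u$*, and $\nabla_uf(u,v)$ is its *slope*. The slope is the negative of the multiplier of the constraint $Ax=u$. A well is *nondegenerate* if $\nabla^2_{vv}f(u,v)\succ0$, and *stationary* if its slope lies in $-\partial g(u)$.

Let $\mathcal A(u)$ be the set of slopes over $u$. The maps assigning to $u$ its wells and its slopes are locally bounded and have closed graphs. The function $h$ is locally Lipschitz, and

$$h(u')\le h(u)+\langle a,u'-u\rangle+\tfrac L2\|u'-u\|^2,\qquad a\in\operatorname{conv}\mathcal A(u).\tag{4}$$

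If all wells over $\bar u$ are nondegenerate, there are finitely many. The implicit function theorem extends them to $C^2$ *branches* $v_i(u)$, which contain all wells over nearby points. The functions $h_i(u):=f(u,v_i(u))$ then satisfy $\nabla h_i(u)=\nabla_uf(u,v_i(u))$.

For a sequence generated by (3), put $w^k:=y^k-\gamma\lambda^k$ and $a^k:=\nabla_uf(x^k)$. Then $v^{k+1}$ is a well over $u^{k+1}$, and

$$u^{k+1}=w^k-\gamma a^{k+1},\qquad y^{k+1}+\gamma\lambda^{k+1}=y^k-\gamma a^{k+1},\qquad\lambda^{k+1}\in\partial g(y^{k+1}).\tag{5}$$

Hence the limit of a convergent sequence is a stationary primal-dual point.

Let $e(w):=\min_x f(x)+\frac\beta2\|Ax-w\|^2$ be the Moreau envelope of $h$. Testing this minimum with $(u^{k+1}+w-w^k,v^{k+1})$ gives

$$e(w)\le e(w^k)+\langle a^{k+1},w-w^k\rangle+\tfrac L2\|w-w^k\|^2.\tag{6}$$

**Lemma 1.** *There is $R$, independent of $\beta\ge1$ and of the sequence, such that $x^k,y^k,\lambda^k,a^k$ have norm at most $R$ for all large $k$. Consequently, $y^{k+1}-y^k$, $u^k-y^k$ and $w^k-y^k$ are eventually $O(\gamma)$, with uniform constants.*

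*Proof.* Normalize so that $0\in\partial g(0)$, and put $b^k:=y^k+\gamma\lambda^k$. For $k\ge1$ we have $\langle y^k,\lambda^k\rangle\ge0$, so $\|y^k\|,\|w^k\|\le\|b^k\|$.

By (5), $\|w^k\|=O(1+\|x^{k+1}\|)$. Since $\nabla_vf(x^{k+1})=0$, condition (2) gives uniform constants $c\in(0,\frac14]$ and $C$ with

$$\langle a^{k+1},u^{k+1}\rangle\ge\alpha\|x^{k+1}\|^2-\alpha'\ge c\|w^k\|^2-C.$$

Moreover, $2b^{k+1}=b^k+(u^{k+1}-\gamma a^{k+1})$. Therefore

$$\|b^{k+1}\|^2\le\tfrac12\|b^k\|^2+\tfrac12\|w^k\|^2-2\gamma\langle a^{k+1},u^{k+1}\rangle\le(1-2c\gamma)\|b^k\|^2+2C\gamma.$$

Thus $\limsup\|b^k\|^2\le C/c$, which bounds $y^k$ and $w^k$. The inequality $\alpha\|x^{k+1}\|^2-\alpha'\le\langle a^{k+1},w^k\rangle$ then bounds $x^{k+1}$ and $a^{k+1}$.

Finally, $\partial g$ takes finitely many values, so each nonempty value has an element of norm at most some fixed $G$. Nonexpansiveness of $\operatorname{prox}_{\gamma g}$ gives $\|y^{k+1}-y^k\|\le\gamma(G+\|a^{k+1}\|)$. By (5), this bounds $\lambda^{k+1}$. ∎

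The next lemma reduces convergence to showing that the jumps stop.

**Lemma 2.** *Let $v(\cdot)$ be the branch of a nondegenerate well over $\bar y$, defined on a closed ball $U$ around $\bar y$. Assume that no point of $U\setminus\{\bar y\}$ has a stationary well. For all large $\beta$, every sequence that eventually satisfies $u^k,y^k\in U$ and $v^k=v(u^k)$ converges.*

*Proof.* Let $L_0>0$ be a Lipschitz constant of the gradient of $h_0(u):=f(u,v(u))$ on $U$, and let $\beta\ge5L_0$. Put $d_k:=\|y^{k+1}-y^k\|$ and $r_k:=\|u^{k+1}-y^k\|$. By (5),

$$u^{k+2}-y^{k+1}=y^{k+1}-y^k+\gamma(a^{k+1}-a^{k+2}).$$

For large $k$ this gives $r_{k+1}\le d_k+\frac15(r_{k+1}+d_k+r_k)$, and hence $r_{k+1}^2\le3d_k^2+\frac14r_k^2$.

The descent lemma for $h_0$ and the subgradient inequality for $g$ give

$$(h_0+g)(y^{k+1})-(h_0+g)(y^k)\le-(\beta-L_0)d_k^2+\tfrac{L_0}2r_k^2.$$

Thus the bounded sequence $(h_0+g)(y^k)+L_0r_k^2$ decreases by at least $L_0d_k^2+\frac{L_0}4r_k^2$ at each step. It follows that $d_k,r_k\to0$ and $a^k+\lambda^k\to0$. Every cluster point of $y^k$ therefore has a stationary well. Hence $y^k\to\bar y$, and $x^k$ and $\lambda^k$ converge as well. ∎

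## 3 Global Convergence Analysis

### 3.1 A flat nonsmooth term

Let $g$ be flat. We may assume that it is the indicator $\delta_V$ of a linear subspace $V$. Write $u=(t,\zeta)\in V\times V^\perp$ and $\phi(t,v):=f(t,0,v)$.

The following energy is modeled on those used to prove that symmetric threshold networks have period at most two [9, 10].

**Lemma 3.** *Define*

$$E_k:=e(w^k)+e(w^{k+1})-\gamma\langle\lambda^k,\lambda^{k+1}\rangle-\tfrac\beta2\|y^{k+1}-y^k\|^2.$$

*For every $\beta>0$ and $k\ge1$,*

$$E_{k+1}\le E_k-\tfrac\beta2\|y^{k+2}-y^k\|^2+\tfrac L2\|w^{k+2}-w^k\|^2.\tag{7}$$

*Proof.* Put $\Delta^k:=y^{k+1}-y^k\in V$. We have $\lambda^k\in V^\perp$ and $a^{k+1}=-\beta\Delta^k-\lambda^{k+1}$. Hence

$$\langle a^{k+1},w^{k+2}-w^k\rangle=-\beta\langle\Delta^k,\Delta^k+\Delta^{k+1}\rangle+\gamma\langle\lambda^{k+1},\lambda^{k+2}-\lambda^k\rangle.$$

Insert this into (6) with $w=w^{k+2}$, and use

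$$2\langle\Delta^k,\Delta^k+\Delta^{k+1}\rangle=\|\Delta^k+\Delta^{k+1}\|^2+\|\Delta^k\|^2-\|\Delta^{k+1}\|^2.$$

This yields (7). ∎

Inequality (7) allows us to impose a condition only on *equal-weight* averages of two slopes, rather than on all their convex combinations. This is what makes the next assumption generic.

**Assumption 1.**

(i) Every critical point of $\phi$ is isolated, and $\nabla^2_{vv}\phi$ is nonsingular there.

(ii) If $v\ne v'$ are wells over the same $t\in V$, then $\nabla_t\phi(t,v)\ne0$ and $\nabla_t\phi(t,v)+\nabla_t\phi(t,v')\ne0$.

**Proposition 4.** *If $g$ is flat and Assumption 1 holds, then $f$ is solvable.*

*Proof.* Let $\mathcal Y\subset V$ be the set of points having a stationary well. It is nonempty because $F$ attains its minimum, and finite by (2) and (i). By (i) and (ii), each of its points has exactly one well, which is nondegenerate.

Choose $\rho,L_0>0$ such that the balls $\mathbb B(\bar y,2\rho)$, $\bar y\in\mathcal Y$, are disjoint, and on each of them the well is unique and $\nabla h$ is $L_0$-Lipschitz. Below, $\beta$ is large and $k$ is large enough for Lemma 1 to apply. Set

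$$S_k:=\|y^{k+2}-y^k\|^2,\qquad D_k:=\|w^{k+2}-w^k\|^2=S_k+\gamma^2\|\lambda^{k+2}-\lambda^k\|^2.$$

Suppose first that $\operatorname{dist}(y^k,\mathcal Y)\ge\rho$. By (ii) and the definition of $\mathcal Y$, we have $\Pi_V(a+a')\ne0$ for all $y\in V\setminus\mathcal Y$ and $a,a'\in\mathcal A(y)$. The points $u^{k+1},u^{k+2}$ are within $O(\gamma)$ of $y^k$. Compactness and the closed graph of $\mathcal A$ therefore give $c>0$, independent of $\beta$ and of the sequence, such that

$$S_k=\gamma^2\|\Pi_V(a^{k+1}+a^{k+2})\|^2\ge c^2\gamma^2.$$

In this case $D_k\le CS_k$, where $C:=1+4R^2/c^2$.

Suppose next that $\operatorname{dist}(y^k,\mathcal Y)<\rho$. Then $u^k$ and $u^{k+2}$ lie in the same ball, and (5) gives

$$\|a^{k+2}-a^k\|\le L_0\big(\|w^{k+1}-w^{k-1}\|+\gamma\|a^{k+2}-a^k\|\big).$$

Since $\lambda^k=-\Pi_{V^\perp}a^k$, we obtain $D_k\le S_k+\frac14D_{k-1}$ when $\beta\ge3L_0$.

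In both cases $D_k\le CS_k+\frac14D_{k-1}$. Together with (7), this yields

$$E_{k+1}+LD_k\le E_k+LD_{k-1}-\tfrac12(\beta-3LC)S_k.$$

For $\beta>3LC$, boundedness of $E_k$ implies $S_k\to0$. Thus the first case occurs only finitely often. Since the steps are $O(\gamma)$, the points $y^k$ and $u^k$ eventually remain in one of the balls. Lemma 2 completes the proof. ∎

To show that Assumption 1 is generic, consider the perturbations

$$\varphi_\sigma(t,v):=\sum_i\sigma_i\arctan t_i+\sum_j\sum_{r=1}^3\sigma_{jr}(\arctan v_j)^r.$$

They satisfy $\|\varphi_\sigma\|_{C^3}=O(\|\sigma\|)$, so $f+\varphi_\sigma\in\mathcal F$.

**Proposition 5.** *Let $g$ be flat and $f\in\mathcal F$. For almost every $\sigma$, the function $f+\varphi_\sigma$ satisfies Assumption 1 and is therefore solvable.*

*Proof.* We use parametric transversality [11, Chapter 3] in the following form. Let $\Psi(z,\sigma)\in\mathbb R^N$ be $C^1$ on an open set, with $\partial_\sigma\Psi$ surjective and $\dim z\le N$. Then zero is a regular value of $\Psi(\cdot,\sigma)$ for almost every $\sigma$. If $\dim z<N$, this means that there are no zeros.

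Write $\phi_\sigma:=\phi+\varphi_\sigma$. Taking $\Psi=\nabla\phi_\sigma$ shows that all critical points are isolated for almost every $\sigma$.

Let $m_J$ be the principal minor of $\nabla^2_{vv}\phi_\sigma$ with index set $J$, and put $m_\emptyset:=1$. If this matrix is singular, then $m_J=0\ne m_{J\setminus\{j\}}$ for some $J$ and $j\in J$. On the open set $\{m_{J\setminus\{j\}}\ne0\}$, take $\Psi=(\nabla\phi_\sigma,m_J)$. At any point, $\sigma$ controls the gradient and the $j$th diagonal entry of $\nabla^2_{vv}\phi_\sigma$ independently, so $\partial_\sigma\Psi$ is surjective. There is one more equation than unknowns. This proves (i).

If (ii) fails, let $J:=\{j:v_j\ne v_j'\}\ne\emptyset$. For some $\epsilon\in\{0,1\}$, the unknowns $t,v,(v'_j)_{j\in J}$ satisfy

$$\begin{gathered}
\nabla_t\phi_\sigma(t,v)+\epsilon\nabla_t\phi_\sigma(t,v')=0,\qquad\nabla_v\phi_\sigma(t,v)=0,\\
\partial_{v_j}\phi_\sigma(t,v')=0\quad(j\in J),\qquad\phi_\sigma(t,v)-\phi_\sigma(t,v')=0.
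\end{gathered}$$

A cubic polynomial can have arbitrary values and derivatives at two distinct points. Hence the derivative of this system with respect to $\sigma$ is surjective. Again there is one more equation than unknowns. A finite union over $J$ and $\epsilon$ proves (ii). ∎

### 3.2 Separated wells

Now let $g$ be arbitrary. Define

$$\mathcal Z:=\{y:\ 0\in\operatorname{conv}\mathcal A(y)+\partial g(y)\}.$$

The next lemma follows the usual differential-inclusion argument for small constant steps; compare [12].

**Lemma 6.** *Let $\mathcal Z$ be finite and $\rho>0$. For all large $\beta$, each sequence $\{y^k\}$ eventually remains in $\mathbb B(\bar y,\rho)$ for some $\bar y\in\mathcal Z$.*

*Proof.* We may assume that these balls are disjoint. Put $\Phi:=h+g$. Divide the tail on which Lemma 1 applies into blocks of $\lceil\beta\rceil$ steps.

We claim that for each $r>0$ there is $\delta(r)>0$ with the following property. For large $\beta$, the function $\Phi$ decreases by at least $\delta(r)$ over every block containing a point at distance at least $r$ from $\mathcal Z$.

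Otherwise, take such blocks with $\beta\to\infty$ and decrease at most $o(1)$, and interpolate them linearly on $[0,1]$. By (5), the Arzelà–Ascoli theorem and Mazur's lemma, a subsequence converges to a Lipschitz curve satisfying

$$-\dot y=a+\lambda,\qquad a\in\operatorname{conv}\mathcal A(y),\qquad\lambda\in\partial g(y)\qquad\text{a.e.}$$

At almost every time, $y$, $h\circ y$ and $g\circ y$ are differentiable. Applying (4) and the subgradient inequality on both sides of that time gives $(\Phi\circ y)'=\langle a+\lambda,\dot y\rangle=-\|\dot y\|^2$. Since $\Phi(y(1))\ge\Phi(y(0))$, the curve is a constant point of $\mathcal Z$. This contradicts the distance bound and proves the claim.

Choose $\epsilon\in(0,\delta(\rho)/2)$ so that the intervals $I_{\bar y}:=[\Phi(\bar y)-\epsilon,\Phi(\bar y)+\epsilon]$, $\bar y\in\mathcal Z$, are pairwise equal or disjoint. Choose $r<\rho$ so that $\Phi$ maps $\mathbb B(\bar y,r)\cap\operatorname{dom}g$ into $I_{\bar y}$. For large $\beta$, each block either lies in one ball $\mathbb B(\bar y,r)$ or decreases $\Phi$ by at least $\delta(r)$. Hence some $\mathbb B(\bar y,r)$ contains infinitely many blocks.

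The values of $\Phi$ at block endpoints can increase only within one of the intervals. They can therefore neither leave $I_{\bar y}$ upward nor re-enter it from below, so they eventually stay in $I_{\bar y}$. No later block decreases $\Phi$ by $\delta(\rho)$. The claim and the $O(\gamma)$ step bound finish the proof. ∎

**Proposition 7.** *Assume that $\mathcal Z$ is finite and that all wells over its points are nondegenerate. Suppose that the slopes of any two distinct wells over any $\bar y\in\mathcal Z$ satisfy*

$$\|a_i-a_j\|>3\operatorname{diam}\partial g(\bar y).\tag{8}$$

*Then $f$ is solvable.*

*Proof.* Take $\rho$ small and then $\beta$ large. By Lemmas 1 and 6, the points $y^k,u^k,w^k$ eventually lie in one ball $\mathbb B(\bar y,\rho)$ with $\bar y\in\mathcal Z$. By Lemma 2, it suffices to show that only one branch is used from then on.

Assume that there are at least two branches. Then $K:=\partial g(\bar y)$ is compact by (8), and $\lambda^k\in K$ because $g$ is polyhedral. By (5),

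$$w^{k+1}=w^k-\gamma(a^{k+1}+\mu^k),\qquad\mu^k:=2\lambda^{k+1}-\lambda^k\in Q:=2K-K.$$

Here $\operatorname{diam}Q\le3\operatorname{diam}K$, and $a^{k+1}=a_i+O(\rho)$ when branch $i$ is used.

*Case 1: one slope, say $a_1$, lies in $-Q$.* By (8), $\langle a_i-a_1,a_i+\mu\rangle>0$ for all $i\ne1$ and $\mu\in Q$.

Let $e_1(w):=\min_{u\in U}h_1(u)+\frac\beta2\|u-w\|^2$, where $U$ is a fixed ball around $\bar y$ on which the branches are defined. Then $e\le e_1$, with equality at $w^k$ if branch 1 is used in that step. On $\mathbb B(\bar y,\rho)$, the function $e_1$ is $C^1$ with gradient $a_1+O(\rho+\gamma)$.

If a branch $i\ne1$ is used, (6) gives

$$(e-e_1)(w^{k+1})-(e-e_1)(w^k)\le-\gamma\langle a_i-a_1,a_i+\mu^k\rangle+\gamma\,O(\rho+\gamma)\le-c\gamma$$

for some $c>0$. Branch 1 then cannot be used in the next step. By induction, $(e-e_1)(w^k)\to-\infty$, which is impossible. Thus only branch 1 is used.

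*Case 2: no slope lies in $-Q$.* We use an argument of Minty [13]. Suppose that $\sum_i\alpha_i(a_i+\mu_i)=0$ for convex weights $\alpha_i$ and points $\mu_i\in Q$. At least two weights are positive, so (8) gives

$$\sum_i\alpha_i\langle a_i,a_i+\mu_i\rangle=\sum_{i<j}\alpha_i\alpha_j\langle a_i-a_j,\ a_i-a_j+\mu_i-\mu_j\rangle>0.$$

Hence the compact convex hull of the points $(a_i+\mu,\langle a_i,a_i+\mu\rangle)$, $\mu\in Q$, misses the ray $\{0\}\times(-\infty,0]$. Strict separation gives $b\in\mathbb R^m$ and $\nu\ge0$ with $\langle b+\nu a_i,a_i+\mu\rangle>0$ for all $i$ and $\mu\in Q$. By (6), $\nu e(w^k)+\langle b,w^k\rangle$ decreases by at least $c\gamma$ at every step, for some $c>0$. Thus this case cannot occur. ∎

## 4 Robust Nonconvergence

Assume that $g$ is not flat and that $d:=\dim\operatorname{dom}g\ge3$. If $\operatorname{dom}g$ has a facet, choose a generic point of that facet. Otherwise, choose a generic point of a common facet of two maximal regions on which $g$ is affine. After the normalizations of Section 2, this point is the origin, and near it

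$$g(\eta,t,\xi,\zeta)=M\max\{-\eta,0\}+\delta_{\{0\}}(\zeta),\qquad20\le M\le\infty.\tag{9}$$

Here $(\eta,t,\xi,\zeta)\in\mathbb R\times\mathbb R^2\times\mathbb R^{d-3}\times\mathbb R^{m-d}$, and $\infty\cdot0=0$.

We place three wells near this kink. The kink forces the iteration to visit them in rounds. The length of a round and an optional detour within it provide two feedback effects, which together stabilize $t$. The detour acts as a sliding-mode control.

For small $\kappa>0$, set $p_i:=(q_i,\tau_i,0,0)$, where

$$(q_1,q_2,q_3)=(-4,-\kappa,2),\quad\tau_1=\sqrt\kappa\,(4,0),\quad\tau_2=-\kappa^{3/2}(10,2),\quad\tau_3=\sqrt\kappa\,(4,2).\tag{10}$$

Take disjoint closed balls $B_1,B_2,B_3\subset\mathbb R^{n-m}$ with centers $v_i$, and choose smooth functions as follows.

- The map $p(v)\in\mathbb R^m$ has compact support, satisfies $\|p\|\le5$, and equals $p_i$ on a neighborhood of $B_i$.
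- The function $W(v)$ is a positive multiple of $\|v-v_i\|^2$ on $B_i$, is at least $13$ outside the balls, and equals $\|v\|^2$ for large $v$.
- The cutoff $\chi(u)\in[0,1]$ has compact support, is radially nonincreasing, and equals $1$ on $\mathbb B(0,10)$.

The following function belongs to $\mathcal F$:

$$f_0(u,v):=\tfrac12\|u\|^2-\chi(u)\langle p(v),u\rangle+W(v).\tag{11}$$

Let $f=f_0+\varphi\in\mathcal F$ with $\|\varphi\|_{C^1}\le\kappa^4$. In this section, $\kappa$ is sufficiently small, $\beta$ is sufficiently large in terms of $\kappa$, and constants in $O(\cdot)$ do not depend on $\kappa$, $\beta$ or $\varphi$.

For $\|u\|\le1$, every well lies in one of the balls. Thus $h=\min_ih_i$ there, where we now put

$$h_i(u):=\tfrac12\|u\|^2-\langle p_i,u\rangle+\omega_i(u),\qquad\omega_i(u):=\min_{v\in B_i}\{W(v)+\varphi(u,v)\}.$$

Each $\omega_i$ is $\kappa^4$-Lipschitz and satisfies $|\omega_i|\le\kappa^4$.

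For $y=(\eta,t,\xi,0)$ near the origin and $\lambda\in\partial g(y)$, define

$$z:=\beta\eta+\lambda_\eta,\qquad\hat y:=(0,t,\xi,0),\qquad s_i:=\tfrac12\|p_i\|^2-\beta h_i(\hat y),$$

and the two thresholds

$$\theta_i:=\frac{s_i-s_{i+1}}{q_{i+1}-q_i},\qquad i=1,2.$$

Call $(y,\lambda)$ *admissible* if

$$\|y\|<\kappa^3,\qquad\|\xi\|<\kappa^4,\qquad\|\lambda_\zeta\|<3\kappa^3,\qquad|z|,|\theta_1|,|\theta_2|<5.$$

A superscript $+$ denotes the next iterate.

**Lemma 8.** *From an admissible pair, every ADMM step has $\|u^+\|\le2\kappa^3$ and $v^+\in B_i$, where $i$ maximizes $s_i+q_i|z|$ up to an error $O(\kappa^3)$. Moreover,*

$$z^+=\max\{z,0\}+q_i+O(\kappa^3),\qquad s_j^+=s_j+\langle\tau_j,\tau_i\rangle+O(\kappa^3).\tag{12}$$

*If $|z^+|,|\theta_1^+|,|\theta_2^+|<5$, the new pair is admissible.*

*Proof.* By (9), $\beta\eta=\max\{z,0\}$ and $\lambda_\eta=\min\{z,0\}$. Hence

$$w=\hat y+\gamma(|z|,0,0,-\lambda_\zeta).$$

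Since $f\ge-13$, we have $u^+-w=O(\sqrt\gamma)$, and so $\|u^+\|\le2\kappa^3$. Thus $v^+\in B_i$ for some $i$, and

$$a^+=u^+-p_i+\nabla_u\varphi(x^+)=-p_i+O(\kappa^3),\qquad u^+=w+\gamma p_i+O(\gamma\kappa^3).$$

On $\mathbb B(0,2\kappa^3)$, each $h_j+\langle p_j,\cdot\rangle$ is $3\kappa^3$-Lipschitz. Therefore, whenever $u=w+\gamma p_j+O(\gamma\kappa^3)$,

$$h_j(u)+\tfrac\beta2\|u-w\|^2=-\gamma\big(s_j+q_j|z|+O(\kappa^3)\big).$$

Comparing $u^+$ with the points $w+\gamma p_j$ proves the selection rule.

The point $y^+=\operatorname{prox}_{\gamma g}(y-\gamma a^+)$ has norm at most $2\kappa^3$. Hence (5) and (9) give

$$z^+=\beta\eta-a^+_\eta,\qquad t^+=t-\gamma a_t^+,\qquad\xi^+=\xi-\gamma a_\xi^+,\qquad\lambda_\zeta^+=-a_\zeta^+.$$

These formulas and the Lipschitz estimate yield (12), as well as $\|\lambda_\zeta^+\|<3\kappa^3$. Since $u_\xi^+=\xi^+$, we also have $(1+\gamma)\xi^+=\xi-\gamma\nabla_\xi\varphi(x^+)$, so $\|\xi^+\|<\kappa^4$.

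Finally, the definition of the thresholds gives, for every $t$ and $\xi$,

$$\gamma(q_{j+1}-q_j)\theta_j=\langle\tau_j-\tau_{j+1},t\rangle+O(\kappa^4),\qquad j=1,2.\tag{13}$$

The two vectors $\kappa^{-1/2}(\tau_j-\tau_{j+1})$ have linearly independent limits as $\kappa\to0$. The bounds on $\theta_j^+$ therefore force $t^+=O(\kappa^{7/2})$. Hence $\|y^+\|<\kappa^3$. ∎

**Proposition 9.** *Fix a sufficiently small $\kappa>0$. There are $\beta_0,c>0$ with the following property. For every $f\in\mathcal F$ with $\|f-f_0\|_{C^1}\le\kappa^4$ and every $\beta\ge\beta_0$, there is a nonempty relatively open subset $\mathcal T$ of the graph of $\partial g$ such that every sequence of (3) started in $\mathcal T$ satisfies*

$$\|x^k-x^*\|\ge c\qquad\text{for all }k\ge1\text{ and all stationary points }x^*\text{ of (1).}$$

*In particular, none of these sequences converges.*

*Proof.* Put

$$X:=\theta_1-1,\qquad Y:=\theta_1+\theta_2-4,\qquad Z:=X+Y.$$

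Let $\mathcal T$ consist of the admissible pairs with

$$|z-2|<\kappa,\qquad|Y|<0.01,\qquad|Z|<0.02.$$

This set is relatively open. On it, $|X|<0.03$ and $|\theta_2-3|<0.04$.

To see that $\mathcal T$ is nonempty, take $\eta=2\gamma$, $\xi=0$ and $\lambda=0$. The error in (13) is bounded and continuous in $t$. Brouwer's theorem therefore gives $t=O(\kappa^{7/2})$ with $(\theta_1,\theta_2)=(1,3)$.

*One step.* By Lemma 8, up to errors $O(\kappa^3)$ in the thresholds, well 1 is used when $|z|<\theta_1$, well 2 when $\theta_1<|z|<\theta_2$, and well 3 when $|z|>\theta_2$. By (10) and (12), the increment of $(\theta_1,\theta_2)$ is

$$\begin{cases}\kappa(4,-8)+O(\kappa^2)&\text{for well 1},\\ \kappa^2(-10,22)+O(\kappa^3)&\text{for well 2},\\ \kappa(4,-10)+O(\kappa^2)&\text{for well 3}.\end{cases}\tag{14}$$

*One round.* Start in $\mathcal T$, and let $\theta_1,\theta_2,X,Y,Z$ denote the initial values. As long as well 2 has been used at most $2/\kappa$ times and the other wells at most three times, (14) shows that the thresholds have moved by $O(\kappa)$. Lemma 8 thus applies inductively to all of the following steps.

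First, well 2 is used repeatedly, and each step lowers $z$ by $\kappa+O(\kappa^3)$. After $(1-X)/\kappa+O(1)$ steps, well 1 is used at $z=\theta_1+O(\kappa)$. This produces a negative $z$ with

$$|z|=4-\theta_1+O(\kappa)=\theta_2-Y+O(\kappa).$$

There are now two possibilities, which we label by $b\in\{0,1\}$.

- If $b=0$, well 3 is used and returns $z$ to $2+O(\kappa^3)$.
- If $b=1$, well 2 is used and gives $z=-\kappa+O(\kappa^3)$. Well 1 must follow and gives $z=-4+O(\kappa^3)$. Well 3 must then follow and returns $z$ to $2+O(\kappa^3)$.

Necessarily $b=1$ if $Y>0.005$, and $b=0$ if $Y<-0.005$.

Summing (14) over the round gives

$$\Delta\theta_1=\kappa(4b-2+10X)+O(\kappa^2),\qquad\Delta\theta_2=\kappa(4-8b-22X)+O(\kappa^2).$$

Consequently,

$$\Delta Y=\kappa(2-4b-12X)+O(\kappa^2),\qquad\Delta Z=-2\kappa(Z-Y)+O(\kappa^2).$$

*Return to $\mathcal T$.* The second equation gives

$$|Z+\Delta Z|\le0.02(1-2\kappa)+0.02\kappa+O(\kappa^2)<0.02.$$

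If $|Y|\le0.005$, then $|Y+\Delta Y|<0.01$ because $\Delta Y=O(\kappa)$. Otherwise, since $12|X|<0.36$, the increment $\Delta Y$ has the sign opposite to $Y$ and size at most $3\kappa$. Again $|Y+\Delta Y|<0.01$. Thus every round ends in $\mathcal T$, and all iterates are admissible.

*Distance from stationary points.* Every $x^k$ with $k\ge1$ lies in $\mathbb B(0,2\kappa^3)\times B_i$ for some $i$. If $\|u\|\le3\kappa^3$ and $v$ lies in the neighborhood of $B_i$ on which $p=p_i$, then

$$\nabla_tf(u,v)=-\tau_i+O(\kappa^3)\ne0.$$

By (9), every subgradient of $g$ at such a point $u$ has zero $t$-component. This larger region therefore contains no stationary point. It does not depend on $\beta$ or $\varphi$, which gives $c$. ∎

Changing the order of the updates does not change the conclusion.

**Proposition 10.** *Propositions 4 and 5 hold for the reversed scheme. So does Proposition 9, with different data in (10) and a nonempty open set of initial pairs $(x^0,\lambda^0)$.*

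*Proof.* For the reversed scheme, put $w^k:=y^{k+1}-\gamma\lambda^k$. Then

$$u^{k+1}=w^k-\gamma a^{k+1},\qquad\lambda^{k+1}=-a^{k+1},\qquad w^{k+1}=\operatorname{prox}_{\gamma g}(w^k-2\gamma a^{k+1})+\gamma a^{k+1}.$$

If $g=\delta_V$, this is the recursion for $(x^k,w^k)$ generated by (3) from an initial pair in $V\times V^\perp$. The first assertion follows.

Under (9), write $w=(\gamma z,t,\xi,-\gamma\nu)$. Define admissibility with $w$ in place of $y$ and $\nu$ in place of $\lambda_\zeta$. The updates of $t,\xi,\nu$ are those in the proof of Lemma 8. That proof applies with two changes: the selected well approximately maximizes $s_i+q_iz$, and

$$z^+=\max\{z+q_i,-q_i\}+O(\kappa^3).$$

Replace (10) by

$$(q_1,q_2,q_3)=(-4,-1,-\kappa),\quad\tau_1=\sqrt\kappa\,(7,3),\quad\tau_2=\sqrt\kappa\,(1,0),\quad\tau_3=-\kappa^{3/2}(\tfrac{17}2,3).$$

The threshold increments for wells 1, 2 and 3 become $\kappa(17,7)$, $\kappa(2,1)$ and $-\kappa^2(20,\frac{17}2)$, each with relative error $O(\kappa)$. Put $X:=\theta_2-3$, $Y:=\theta_2-\theta_1-1$ and $Z:=X+Y$. Define $\mathcal T$ as before, with $|z-4|<\kappa$.

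A round first uses well 3 for $(1-X)/\kappa+O(1)$ steps. Well 2 then gives $z=\theta_1+Y+O(\kappa)$. It is used $b\in\{0,1\}$ further times, after which well 1 returns $z$ to $4+O(\kappa^3)$. Again $b=1$ if $Y>0.005$, and $b=0$ if $Y<-0.005$. Summation gives

$$\Delta Y=\kappa\big(\tfrac12-b-\tfrac{23}2X\big)+O(\kappa^2),\qquad\Delta Z=-3\kappa(Z-Y)+O(\kappa^2).$$

Since $\frac{23}2\cdot0.03<\frac12$, the rest of the proof of Proposition 9 applies.

Finally, $w^0$ depends continuously on $(x^0,\lambda^0)$. It takes any prescribed value $w$ when $u^0=w$ and $\lambda^0=-\beta w$. ∎

Propositions 5, 9 and 10 answer the question of Section 1.

**Corollary 11.** *Let $A$ be surjective with a nontrivial kernel, and let $g$ be polyhedral convex with $\dim\operatorname{dom}g\ge3$. For either order of the updates, the following are equivalent.*

*(i) The function $g$ is flat.*

*(ii) The solvable functions are dense in $\mathcal F$ for the $C^3$ distance.*

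*(iii) The solvable functions are dense in $\mathcal F$ for the $C^1$ distance.*

## 5 Examples

### 5.1 Illustrative examples

**Example 1 (one inequality constraint).** Let $n=4$, $m=3$ and $g=\delta_{\{\eta\ge0\}}$, and take $f_0$ from (10) and (11). We have $F\ge0$ if $\|u\|\ge10$ or if $v$ lies outside the balls, and $F\ge-8\kappa$ if $v\in B_1\cup B_2$. Hence $(p_3,v_3)$, where $F<-2$, is the unique global minimizer. The Hessian is positive definite there, so the second-order assumption of [6] holds.

Nevertheless, Proposition 9 shows that ADMM fails for every large $\beta$, and continues to fail after every small $C^1$ perturbation. Along the trapped sequences, both $Ax^k-y^k$ and $y^{k+1}-y^k$ are $O(1/\beta)$, while the distance to stationary points is bounded below independently of $\beta$. These sequences are unchanged if one adds a convex constraint set $\mathcal C$ containing $\mathbb B(0,10)\times\bigcup_iB_i$.

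**Example 2 (sharpness of the constant 3).** Let $m=1$ and $g=|\cdot|$. Use (11) with two balls, $p_1=3$, $p_2=-3$ and $|p|\le3$. Then

$$h(u)=\tfrac12u^2-3\chi(u)|u|,\qquad\mathcal Z=\{-2,0,2\}.$$

All hypotheses of Proposition 7 hold, except that (8) is an equality at $0$. For any $\beta>1$, set

$$u^k=(-1)^k\frac{6\gamma}{2+\gamma},\qquad y^k=(-1)^k\frac{2\gamma(1-\gamma)}{2+\gamma},\qquad\lambda^k=(-1)^k.$$

For even $k$ we have $w^k<0$, so the global minimizer in the $x$-step has $u^{k+1}=(w^k-3\gamma)/(1+\gamma)$. This agrees with the displayed value, and $u^{k+1}+\gamma\lambda^k=y^{k+1}+\gamma\lambda^{k+1}$. Odd $k$ follows by symmetry. Thus (3) has a two-cycle for every $\beta>1$. The constant in (8) cannot be lowered, and the inequality must be strict.

### 5.2 Verification for two-stage problems

Consider the two-stage model of Section 1, with each $f_j$ in the class $\mathcal F$ on its own space. Scheme (3) is then the form of progressive hedging [14] in which only the shared variables are penalized and the scenario problems are solved globally.

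The function $g$ is flat, and Assumption 1 involves only the restriction of $f$ to the consensus subspace. We may therefore assign the $t$-terms of $\varphi_\sigma$ to the first scenario, and each remaining term to the scenario that owns its variable. This preserves separability. By Proposition 5, for almost every such perturbation and all large $\beta$, the method converges from every initial point. The recourse problems need not be convex or have unique solutions.

## 6 Conclusion

For polyhedral $g$ with a domain of dimension at least three, large-penalty ADMM converges globally for a dense set of smooth terms exactly when $g$ is flat. Otherwise, a single kink of $g$ can sustain a stable pattern of jumps among three minimizers of the subproblem. For scheme (3), competing wells cannot prevent convergence when they satisfy the sharp separation condition of Proposition 7.

Three questions remain open here. We have not classified nonflat $g$ with a domain of dimension one or two. Our convergence results do not include an additional constraint $x\in\mathcal C$. Finally, the trapping sets depend on $\beta$, so they do not rule out convergence from a typical fixed initial point when $\beta$ is chosen large in terms of that point.

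## References

[1] G. Li, T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* 25 (2015).

[2] Y. Wang, W. Yin, J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.* 78 (2019).

[3] A. Themelis, P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30 (2020).

[4] S. M. Harwood. Analysis of the alternating direction method of multipliers for nonconvex problems. arXiv:1902.07815 (2019).

[5] F. Atenas, M. Solodov. Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197 (2026).

[6] X.-Y. Xie, L.-H. Yang, Q. Li. Local convergence analysis of ADMM for nonconvex composite optimization. arXiv:2603.20751 (2026).

[7] H. H. Bauschke, D. Noll. On the local convergence of the Douglas–Rachford algorithm. arXiv:1401.6188 (2014).

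[8] H. H. Bauschke, M. N. Dao, S. B. Lindstrom. The Douglas–Rachford algorithm for a hyperplane and a doubleton. arXiv:1804.08880 (2018).

[9] E. Goles-Chacc, F. Fogelman-Soulié, D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Appl. Math.* 12 (1985).

[10] C. M. Marcus, R. M. Westervelt. Dynamics of iterated-map neural networks. *Phys. Rev. A* 40 (1989).

[11] M. W. Hirsch. *Differential Topology*. Springer (1976).

[12] C. Josz, L. Lai. Global stability of first-order methods for coercive tame functions. *Math. Program.* 207 (2024).

[13] G. J. Minty. On the simultaneous solution of a certain system of linear inequalities. *Proc. Amer. Math. Soc.* 13 (1962).

[14] R. T. Rockafellar, R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.* 16 (1991).
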